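# Minimax Exponents for the Scale of a Location Mixture under Exponential Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of $\theta$ in the mixture $\theta(X+Y)$, where the law of $X$ is known and the independent variable $Y$ is restricted only by a bound $M$ on its exponential moments of order $\pm R$. For every $X$ whose tails have positive, possibly infinite, exponential rates, we find the local minimax exponent at each mixing law that satisfies the bound strictly. It is an explicit function of the tail rates and of the complex zeros of the two moment generating functions. When $R$ is $1+d$ times the smaller tail rate, $d>0$, the uniform exponent tends to Ishwaran's value $d/(2d+1)$ as $M\to\infty$ if and only if the zeros of the kernel satisfy a Blaschke condition. The limit can otherwise be any larger number up to $1/2$. In this generality the exponents are upper limits in the sample size. They are true limits under a regular variation condition, which cannot simply be dropped.

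## 1. Introduction

In the duration model of Heckman and Singer (1984), a Weibull hazard is multiplied by an unobserved factor with unspecified distribution. If there are no covariates, the logarithm of a duration has the form

$$\theta(X+Y),\qquad \theta>0, \tag{1}$$

where $X$ is the logarithm of a standard exponential variable and $Y$ is independent of $X$, with unknown law $G$. Jewell (1982) noted that $\theta$ is not identified unless $G$ is restricted. Ishwaran (1996a) posed the corresponding question for a general known kernel $X$: how does the restriction on $G$ determine the rate at which $\theta$ can be estimated?

Write $\phi(z)=\mathbb P e^{zX}$ and $g(z)=\mathbb P e^{zY}$. For $0<R<\infty$ and $1<M<\infty$, let $\mathscr G=\mathscr G(R,M)$ be the class of laws satisfying

$$g(R)\le M,\qquad g(-R)\le M. \tag{2}$$

Let $r_0$ be the critical order of exponential moments for $|X|$, and take $R=(1+d)r_0$ with $d>0$. Ishwaran proved identifiability for every kernel with $0<r_0<\infty$. For kernels that are square summable series of centered exponentials, he also proved the lower bound $n^{-d/(2d+1)}$. In the Weibull case, estimators reaching or approaching this rate for certain $d$ are due to Honoré (1990) and Ishwaran (1996b).

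That lower bound starts from an exact identity $X=_D\theta(X+Y_\theta)$, which most kernels do not satisfy. The estimators use the special form of the Weibull tail. Neither argument indicates what happens for a general kernel, and that is the subject of this paper. Our standing assumption is:

**(A)** The limits $r_\pm=\lim_{x\to\infty}-x^{-1}\log\mathbb P\{\pm X>x\}$ exist in $(0,\infty]$.

Thus $r_0=\min(r_+,r_-)$. The kernel need not have a density. Put $\rho_\pm=\min(r_\pm,R)$, $\rho=\min(\rho_+,\rho_-)$ and $\mathcal S=\{z:-\rho_-<\Re z<\rho_+\}$. On the closure of $\mathcal S$ define

$$\alpha(z)=\frac{R-\max(|\Re z|,\rho_\pm/2)}{2R-\rho_\pm},\qquad\text{and let}\qquad \alpha_0=\frac{R-\rho}{2R-\rho}, \tag{3}$$

where the sign is that of $\Re z$. Notice that $\alpha_0=d/(2d+1)$ if $R=(1+d)r_0$, while $\alpha_0=0$ if $R\le r_0$.

Let $m(z)$ and $k(z)$ be the orders of vanishing of $\phi$ and $g$ at $z$. Theorem 18 shows that, if $G$ satisfies (2) strictly, the local minimax exponent at $G$ equals

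$$a(G)=\max\left\{\alpha_0,\ \sup_{z\in\mathcal S:\ k(z)<m(z)}\frac{\alpha(z)}{2k(z)+1}\right\}, \tag{4}$$

an empty supremum being $0$. Polynomial rates therefore have exactly two sources. One is the tail of the kernel, which supplies $\alpha_0$. The other is a complex zero of $\phi$ that the mixing law fails to reproduce in full.

The uniform rate then depends on how many zeros one mixing law can reproduce. For $R=(1+d)r_0$, Theorem 28 gives the limit of the uniform exponent as $M\to\infty$. It is $d/(2d+1)$ for every kernel that satisfies (A) and

$$\int \log|\phi(it)|\,e^{-\pi|t|/(2R)}\,dt>-\infty . \tag{5}$$

Condition (5) allows the characteristic function to have zeros and to decay like $\exp(-|t|^p)$ for any $p$. In this sense Ishwaran's exponent is universal. There are exceptional kernels, however, and the theorem characterizes them.

All these statements concern powers of $n$; logarithmic factors are not determined. Under (A) alone, the lower bounds hold for all large $n$ and the matching upper bounds hold for infinitely many $n$. Both hold for all large $n$ under the following condition.

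**(B)** After replacing $X$ by $-X$ if necessary, $r_+=r_0<\infty$, and for some $j\ge1$ the function $(\log\phi)^{(j)}(r_0-w)$ is positive and regularly varying with negative index as $w\downarrow0$.

Condition (B) holds if $\phi$ has a pole at $r_0$, or if $e^{r_0x}\mathbb P\{X>x\}$ is regularly varying (Remark 17). Remark 29 shows that without it the exponent can oscillate between $0$ and $d/(2d+1)$.

The exponent $d/(2d+1)$ is also familiar from estimation of a tail index [Hall and Welsh (1984)]. Other work on an unknown noise scale uses particular kernels or conditions on Fourier decay; see Matias (2002), Butucea and Matias (2005), Bariletto, Le, Rinaldo and Ho (2026) and Kim and Sen (2026).

Several of our tools are borrowed. Reading a scale from real Fourier zeros is an old device in image restoration [Cannon (1976)]. The divisor $2k+1$ arises as it does for finite mixtures in Heinrich and Kahn (2018), and Lemma 13 uses a complex form of the interpolation argument of Wu and Yang (2020). The estimator is a neighborhood procedure in the manner of Donoho (1988). Lemma 14 uses the classical connection between overconvergence and Ostrowski gaps. Constructing characteristic functions with prescribed zeros is also a classical subject; see Ostrovskii (1988). The truncation in our lower bound comes from Ishwaran (1996a).

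Section 2 defines the exponents and the estimator. Section 3 gives quantitative forms of identifiability. Section 4 proves (4), and Section 5 treats uniform rates.

Throughout, $\mathbb P$ denotes both probability and expectation, and $F$ is the law of $X$. "Transform" means moment generating function. Positive constants $c$ and $C$ may change from line to line. Standard facts on bounded analytic functions, characteristic functions and regular variation are in Garnett (1981), Lukacs (1970) and Bingham, Goldie and Teugels (1987).

## 2. Local and uniform exponents

Give $\mathscr G$ the weak topology, in which it is compact. Its transforms are bounded by $M$ on $|\Re z|\le R$, and weak convergence implies their locally uniform convergence on $|\Re z|<R$. If the law of $Y$ is in $\mathscr G$, so is that of $\theta Y$ for $0\le\theta\le1$. Let $P_{\theta,G}$ be the law of (1).

**Definition 6.** For $\mathscr U\subseteq(0,\infty)\times\mathscr G$, let $\operatorname{rad}_n(\mathscr U)$ be the infimum of those $t$ for which some estimator satisfies

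$$\sup_{(\theta,G)\in\mathscr U}P^n_{\theta,G}\{|\log(\hat\theta/\theta)|>t\}\le 1/4 .$$

The upper and lower limits of $-\log\operatorname{rad}_n(\mathscr U)/\log n$ are denoted by $\overline e(\mathscr U)$ and $\underline e(\mathscr U)$. Their suprema over neighborhoods $\mathscr U$ of $(\theta_0,G_0)$ are the local exponents $\overline e(\theta_0,G_0)$ and $\underline e(\theta_0,G_0)$.

Lower bounds will follow from the two point method of Le Cam (1973). If two sequences of models in $\mathscr U$ have squared Hellinger distance $o(1/n)$, then $\operatorname{rad}_n(\mathscr U)$ is eventually at least half the distance between their values of $\log\theta$.

For upper bounds, let $D(P,Q)=\sup_I|\sqrt{P(I)}-\sqrt{Q(I)}|$, where $I$ ranges over all half lines. Put $\varepsilon_n=n^{-1/2}\log n$ and let $\mathbb P_n$ be the empirical measure. For closed $\mathscr U$ define

$$\hat\theta_n=\sup\{\theta:\ D(\mathbb P_n,P_{\theta,G})\le\varepsilon_n/2\text{ for some }(\theta,G)\in\mathscr U\}, \tag{7}$$

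with $\hat\theta_n=1$ if the set is empty or unbounded. It is measurable because $D$ is weakly lower semicontinuous and $\mathscr G$ is compact.

**Lemma 8.** *With probability tending to one, uniformly over the true $(\theta,G)\in\mathscr U$,*

$$|\log(\hat\theta_n/\theta)|\le\sup\{|\log(\theta'/\theta)|:\ (\theta',G')\in\mathscr U,\ D(P_{\theta,G},P_{\theta',G'})\le\varepsilon_n\}.$$

**Proof.** It suffices to show that $D(\mathbb P_n,P)\le\varepsilon_n/2$ with probability tending to one, uniformly in $P$. The quantile transformation reduces this to the uniform law on $[0,1]$. Rounding endpoints to multiples of $1/n$ costs at most $n^{-1/2}$. Chernoff's bound gives $\mathbb P\{|\sqrt{\hat p}-\sqrt p|>t\}\le2e^{-nt^2}$ for a binomial proportion. Hence $\mathbb P\{D(\mathbb P_n,P)>t+n^{-1/2}\}\le4(n+1)e^{-nt^2}$. □

## 3. Identifiability in quantitative form

By Lemma 8, we must bound the separation in scale between mixtures that are close in $D$. Divide both mixtures by the larger scale. The result is a triple $(\theta,G,H)$, with $0<\theta<1$ and $G,H\in\mathscr G$, such that the laws of $X+Y$ and $\theta X+Y'$ are within $\varepsilon_n$ in $D$ when $Y\sim G$ and $Y'\sim H$. Call such a triple an *$n$-pair*.

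We consider $n$-pairs along an infinite set of $n$ and suppress the index. Let $h$ be the transform of $H$, and write

$$\delta=1-\theta,\qquad \Delta(z)=\phi(z)g(z)-\phi(\theta z)h(z).$$

For each $s<\rho_+$, both mixtures have right tails at most $Ce^{-sx}$. Their distribution functions therefore differ by at most $C\varepsilon_ne^{-sx/2}$ for $x>0$. The left side is similar. Integration by parts gives

$$\Delta=O(\varepsilon_n)\quad\text{locally uniformly on }-\rho_-/2<\Re z<\rho_+/2. \tag{9}$$

The next lemma is Ishwaran's identifiability argument, applied to limits.

**Lemma 10.** *If $R>r_0$, every sequence of $n$-pairs has a subsequence along which $\theta\to1$ and $G,H$ have a common limit.*

**Proof.** By compactness and (9), we obtain limits with $\phi(z)g_0(z)=\phi(\theta_*z)h_0(z)$ near the imaginary axis, where $0\le\theta_*\le1$. The two sides are transforms of the same law. If $\theta_*<1$, the right side is finite at $\pm s$ for some $s>r_0$, and the left side is not. Thus $\theta_*=1$, and $g_0=h_0$ by analyticity. □

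We now extend (9) to the whole of $\mathcal S$. For a locally bounded sequence $f_n$ of analytic functions on a vertical strip, define its *growth function* at $\sigma$ to be the larger of $-1$ and

$$\sup_t\ \lim_{r\downarrow0}\ \limsup_n\ \frac{1}{\log n}\log\sup_{|z-\sigma-it|\le r}|f_n(z)| .$$

Three properties will be used.

- If the growth function is at most $\beta$ at the real parts of all points of a compact set, then $|f_n|\le n^{\beta+o(1)}$ on that set. This follows from a finite covering.
- The growth function is convex. Apply the maximum principle on a tall rectangle to $\log|f_n|/\log n+\epsilon\Re(z^2)$, minus an affine function of $\Re z$, and let $\epsilon\downarrow0$.
- It is unchanged when $f_n$ is multiplied by a fixed analytic function that is not identically zero. Apply the maximum principle on small circles that avoid the zeros of the multiplier.

Let $U$ be the growth function of $g-h$ on $(-R,R)$, and $V$ that of $\Delta$ on $(-\rho_-,\rho_+)$. Both are nonpositive.

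**Lemma 11.** *Suppose that $\delta=n^{-b+o(1)}$ with $0\le b<1/2$. Then $\max(U,-b)=\max(V,-b)$ on $(-\rho_-,\rho_+)$. For $0\le\sigma<\rho_+$ and $\mu=(2\sigma/\rho_+-1)_+$,*

$$V(\sigma)\le-\frac{1-\mu}{2}-\mu\min\{b,\alpha(\rho_+)\}\le-\alpha(\sigma)+\mu(\alpha_0-b)_+ . \tag{12}$$

*The mirror image holds for $\sigma<0$.*

**Proof.** The first assertion holds because $\Delta-\phi\,(g-h)=O(\delta)$ locally uniformly on $\mathcal S$. By (9) and continuity, $V\le-1/2$ on $[0,\rho_+/2]$.

On $[\rho_+/2,\rho_+]$, the graph of $-\alpha$ lies on the line through $(\rho_+/2,-1/2)$ and $(R,0)$. Suppose that $V(\sigma)>\max\{-b,-\alpha(\sigma)\}$ for some $\sigma\in(\rho_+/2,\rho_+)$. By convexity, the right derivative of $V$ at $\sigma$ exceeds the slope of that line. But $U=V$ near $\sigma$, so convexity of $U$ forces $U(R-)>0$, which is impossible.

Thus $V\le-\min(b,\alpha)$ on $(\rho_+/2,\rho_+)$. Convexity between $\rho_+/2$ and points approaching $\rho_+$ gives the first inequality in (12). The second follows from $\alpha(\sigma)=(1-\mu)/2+\mu\alpha(\rho_+)$ and $\alpha(\rho_+)\le\alpha_0$. □

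*The information in a zero.* A change of scale moves each zero of $\phi$. Nearby zeros of the mixing transform can conceal this movement, but only to a limited order.

**Lemma 13.** *In the setting of Lemma 11, suppose that $\theta\to1$ and $G,H\to G_0$. Let $\phi$ and $g_0$ vanish at $z_0\in\mathcal S$ to orders $m>k\ge0$, and put $b_0=\alpha(z_0)/(2k+1)$. If $b_0\ge\alpha_0$, then $b\ge b_0$.*

**Proof.** Fix a small closed disc $\mathbb D$ centered at $z_0$ that contains no other zero of $\phi g_0$. Put $f_1(z)=\phi(z)g(z)$ and $f_2(z)=\phi(\theta z)h(z)$. For large $n$, each of $g$ and $h$ has exactly $k$ zeros in $\mathbb D$. Let $w$ be the monic polynomial of degree $2k+2$ whose roots are these $2k$ zeros together with $z_0$ and $z_0/\theta$.

Since $z_0\ne0$, there is a circle $\Gamma$ centered at $z_0$, of radius less than $|z_0/\theta-z_0|$, at distance at least $c\delta$ from every root of $w$. The polynomial

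$$p(z)=\frac1{2\pi i}\oint_\Gamma\frac{w(\zeta)-w(z)}{w(\zeta)(\zeta-z)}\,d\zeta$$

equals $1$ at the roots inside $\Gamma$ and $0$ at those outside. Also $|p|\le C\delta^{-(2k+1)}$ on $\mathbb D$. Inside $\Gamma$, the function $f_1$ has at least $m$ zeros and $f_2$ has at most $k$. Consequently

$$1\le\frac1{2\pi i}\oint_{\partial\mathbb D}p\left(\frac{f_1'}{f_1}-\frac{f_2'}{f_2}\right)dz\le C\delta^{-(2k+1)}\sup_{\partial\mathbb D}(|\Delta|+|\Delta'|).$$

As $\mathbb D$ is arbitrarily small, Cauchy's estimate gives $V(\Re z_0)\ge-(2k+1)b$. By (12),

$$(2k+1)b+\mu(\alpha_0-b)_+\ge\alpha(z_0).$$

The left side increases strictly in $b$, because $\mu<1$, and it equals the right side at $b=b_0$. □

*The information in the tail.* For a general kernel no tail expansion is available. We use instead Landau's theorem that the transform of a positive measure is singular at a finite endpoint of its interval of convergence. A well separated $n$-pair will force a block of Taylor coefficients of $\log\phi$ to be small. Too many such blocks would remove the singularity.

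**Lemma 14.** *Suppose that $R>r_0$ and $0<b_1<\alpha_0$. Let $\mathbb N_1$ be the set of $n$ for which there is an $n$-pair with $\delta\ge n^{-b_1}$. Then the complement of $\mathbb N_1$ is infinite. Under* (B), *$\mathbb N_1$ is finite.*

**Proof.** By reflection, take $r_+=r_0=\rho$. Assume that $\mathbb N_1$ is infinite, and select one such pair for each $n\in\mathbb N_1$. Every subsequence has a further subsequence on which Lemma 10 applies and $\delta=n^{-b+o(1)}$ for some $b\le b_1$. We work on such a subsequence and put $L=\log n$.

*Step 1: taking logarithms.* For real $|\sigma|\le R$ we have $g(\sigma)\ge1/g(-\sigma)\ge1/M$. By Cauchy's estimate there is an $\eta<\min(\rho/2,R-\rho)$ such that $\Re g\ge1/(2M)$ on

$$\mathcal N=\{-\eta<\Re z<\rho+\eta,\ |\Im z|<\eta\}$$

for every $G\in\mathscr G$. A zero of $\phi$ in $\mathcal N\cap\mathcal S$ would have $k=0$ and $\alpha(z)>\alpha_0>b$, contrary to Lemma 13. Hence $\psi=\log\phi$ is analytic on $\mathcal N\cap\mathcal S$. Define

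$$\Lambda=\log h-\log g\quad\text{on }\mathcal N,\qquad \Lambda_1(z)=\psi(z)-\psi(\theta z)-\Lambda(z)\quad\text{on }\mathcal N\cap\mathcal S .$$

Both vanish at $0$, and $|\Lambda|\le2M|g-h|$. Moreover $e^{\Lambda_1(z)}=1+\Delta(z)/\{\phi(\theta z)h(z)\}$, and $\Delta\to0$ locally uniformly. Thus $|\Lambda_1|\le C|\Delta|$ on compact sets. Telescoping gives

$$\psi=\Psi+\Psi_1,\qquad\Psi(z)=\sum_{i\ge0}\Lambda(\theta^iz),\qquad\Psi_1(z)=\sum_{i\ge0}\Lambda_1(\theta^iz).$$

*Step 2: small coefficients.* Let $\mathcal Q_x=\{-\eta/2\le\Re z\le x,\ |\Im z|\le\eta/2\}$, for $x$ near $\rho$. If $f$ is analytic on $\mathcal Q_x$ and $f(0)=0$, then $|f(z)|\le C|z|\sup_{\mathcal Q_x}|f|$. Hence $\sum_i|f(\theta^iz)|\le C\delta^{-1}\sup_{\mathcal Q_x}|f|$ on $\mathcal Q_x$. Put

$$\tau_1=\frac{b_1}{R-\rho},\qquad\tau_2=\frac{1-2b_1}{\rho}.$$

The assumption $b_1<\alpha_0$ is equivalent to $\tau_1<\tau_2$.

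Fix a small $y>0$. By (12), $V+b\le-\tau_2y$ on $[-\eta/2,\rho-y]$. Lemma 11 also gives $U\le-b$ on $[-\eta/2,\rho]$. Since $U$ is convex and nonpositive, $U+b\le\tau_1y$ on $[-\eta/2,\rho+y]$. Therefore

$$\sup_{\mathcal Q_{\rho+y}}|\Psi|\le n^{\tau_1y+o(1)},\qquad\sup_{\mathcal Q_{\rho-y}}|\Psi_1|\le n^{-\tau_2y+o(1)}.$$

Fix any $0<\ell\le\eta/4$ and write $\psi(\rho-\ell+\ell\zeta)=\sum_i c_i\zeta^i$. For $y<\ell$, Cauchy's estimates about $\rho-\ell$, with radii $\ell\pm y$, give

$$|c_i|\le(1+y/\ell)^{-i}\,n^{\tau_1y+o(1)}+(1-y/\ell)^{-i}\,n^{-\tau_2y+o(1)}.$$

Choose $\ell\tau_1<\beta_1<\beta_2<\ell\tau_2$, and then choose $y$ small. We obtain

$$|c_i|\le n^{-c}\qquad\text{for }\beta_1L\le i\le\beta_2L. \tag{15}$$

The constants do not depend on the subsequence, so (15) holds for all large $n\in\mathbb N_1$.

If $\mathbb N_1$ contained all large $n$, the coefficients $c_i$ would decay geometrically. Then $\phi=e^\psi$ would be analytic at $\rho$, contradicting Landau's theorem. This proves the first assertion.

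*Step 3: a bound under* (B). Take the least $j$ for which (B) holds, and let $-\nu<0$ be the index. Put

$$f(\zeta)=\psi^{(j)}(\rho-\ell+\ell\zeta)=\sum_if_i\zeta^i,\qquad\zeta_0=e^{-1/L}.$$

We claim that, if $\ell$ is small enough,

$$|f(e^{-w/L})|\le C|w|^2f(\zeta_0)\qquad\text{for }\Re w\ge1. \tag{16}$$

Suppose first that $j=1$, and take $\ell$ so small that $\psi'>0$ on $[\rho-2\ell,\rho)$. Let $r=\sqrt{\zeta_0}$. Since $|\phi(z)|\le\phi(\Re z)$, the function $u(\zeta)=\psi(\rho-\ell+\ell r)-\psi(\rho-\ell+\ell\zeta)$ has positive real part on $|\zeta|<r$. The Schwarz–Pick and Harnack inequalities give, for $|\zeta|\le\zeta_0$,

$$|u'(\zeta)|\le\frac{8r\,|r^2-\zeta\zeta_0|^2}{(r^2-|\zeta|^2)^2(r^2-\zeta_0^2)}\,u(\zeta_0)\le CL^3|1-\zeta|^2u(\zeta_0).$$

Regular variation gives $u(\zeta_0)\le Cf(\zeta_0)/L$. As $u'=-\ell f$ and $|1-e^{-w/L}|\le|w|/L$, (16) follows.

If $j\ge2$, minimality of $j$ and Karamata's theorem imply $\nu\le1$. By integration, $\phi(\rho)<\infty$, and the derivatives of $\psi$ of order below $j$ are $O(x^{-\epsilon})$ at $\rho-x$, for every $\epsilon>0$. The same is then true for $\phi$, and $\phi^{(j)}(\rho-x)=O(\psi^{(j)}(\rho-x))$.

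For $0<\Re z\le s<\rho$ and $i\le j$ we have $|\phi^{(i)}(z)|\le\phi^{(i)}(s)+C$. By continuity, $|\phi|\ge c$ on $|z-\rho+\ell|<\ell$ when $\ell$ is small. Now $\psi^{(j)}$ equals $\phi^{(j)}/\phi$ plus a polynomial in the ratios $\phi^{(i)}/\phi$, $i<j$. Hence $|f(\zeta)|\le Cf(\zeta_0)$ for $|\zeta|\le\zeta_0$, which proves (16).

*Step 4: the contradiction.* The ratio $f(e^{-w/L})/f(\zeta_0)$ tends to $w^{-\nu}$ for real $w>1$. By (16) and Vitali's theorem, it does so throughout $\Re w>1$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(\beta_1,\beta_2)$, and put $\tilde\chi(w)=\int\chi(x)e^{wx}dx$. Fourier inversion and dominated convergence yield

$$\frac{\sum_lf_l\,\chi(l/L)}{f(\zeta_0)}=\frac1{2\pi i}\int_{\Re w=2}\tilde\chi(w)\frac{f(e^{-w/L})}{f(\zeta_0)}\,dw\ \longrightarrow\ \int\chi(x)\frac{x^{\nu-1}}{\Gamma(\nu)}\,dx>0 .$$

Along $\mathbb N_1$ the left side tends to $0$, by (15) and because $f(\zeta_0)\to\infty$. So $\mathbb N_1$ cannot be infinite. □

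**Remark 17.** A pole of $\phi$ at $r_0$ gives (B) with $j=1$. Suppose instead that $e^{r_0x}\mathbb P\{X>x\}$ is regularly varying with index $\beta$, and consider $\phi(s)/s=\int e^{sx}\mathbb P\{X>x\}dx$. By Karamata's Abelian theorem, its $i$th derivative at $r_0-w$ is regularly varying with index $-(\beta+i+1)$ when this number is negative. Otherwise that derivative converges or varies slowly. Thus (B) holds with the least $j\ge1$ that exceeds $-\beta-1$.

## 4. Local rates of estimation for general kernels

Lemmas 13 and 14 produce the two terms in (4). The next theorem shows that no other feature of the kernel improves the exponent.

**Theorem 18.** *Assume* (A), *and let $g_0(\pm R)<M$. Then*

$$\overline e(\theta_0,G_0)=a(G_0).$$

*Also $\underline e(\theta_0,G_0)=a(G_0)$ if* (B) *holds, or $a(G_0)>\alpha_0$, or $R\le r_0$. These exponents are attained by the estimator* (7) *on small neighborhoods. When $R>r_0$, the estimator may be computed over all of $(0,\infty)\times\mathscr G$, without knowledge of $(\theta_0,G_0)$.*

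Here are four applications. In each, $G_0$ is assumed to satisfy (2) strictly.

*Infinitely divisible kernels.* The transform has no zeros in $\mathcal S$. Under (A), with $R=(1+d)r_0$, the exponent $\overline e$ is therefore $d/(2d+1)$ at every $G_0$. Ishwaran's series of exponentials satisfy (A) and (B), so his lower bound has the correct exponent for all $d>0$.

*An exponential kernel with a random shift.* Let $X$ be a standard exponential plus an independent Bernoulli variable with odds $e^{-s}$, $0<s<1$. Then $\phi(z)$ is proportional to $(1+e^{z-s})/(1-z)$. For $R=1+d$ the exponent is $\min\{1/2,(1+d-s)/(2d+1)\}$, unless $g_0$ vanishes at all the points $s+(2j+1)\pi i$. In that case it falls to $d/(2d+1)$.

*Sums of uniforms.* Let $X$ be a sum of $m$ independent standard uniform variables, and let $G_0$ be the law of a sum of $k<m$ such variables. The exponent is $1/(4k+2)$.

*Kernels with lighter tails.* Suppose that $X$ is nondegenerate and $\mathbb P\{|X|>x\}\le Ce^{-x^p}$ for some $p>1$. If $X$ is normal, the exponent is $0$. Otherwise $\phi$ has a zero $z_0$, by the theorems of Hadamard and Marcinkiewicz. The exponent is then $1/2$ whenever $R\ge2|\Re z_0|$ and $g_0(z_0)\ne0$.

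For the lower bound we would like to solve $\phi(z)g(z)=\phi(\theta z)h(z)$. We shall move the zeros of $g_0$ so that they absorb as much as possible of the movement of the zeros of $\phi$. The remaining discrepancy is written as a signed density. We add it to one mixing law as far into the tails as (2) permits, and show that the omitted part cannot be detected.

**Proof of Theorem 18.** *The upper bound.* Suppose that $a(G_0)>\alpha_0$, and take $\alpha_0<b_1<a(G_0)$. We claim that on some neighborhood the bound in Lemma 8 is at most $n^{-b_1}$ for all large $n$. Otherwise a diagonal choice gives $n$-pairs with $\theta\to1$, $G,H\to G_0$ and $\delta=n^{-b+o(1)}$, $b\le b_1$. This contradicts Lemma 13 at a zero with $b_0>b_1$. If $R>r_0$, Lemma 10 shows that only one of the two models need approach $(\theta_0,G_0)$, so the set in (7) may be the whole space.

If $a(G_0)=\alpha_0>0$, use Lemma 14, which is already uniform over the whole space. If $a(G_0)=0$, there is nothing to prove. These cases give all the asserted upper bounds on the error.

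*The lower bound.* By rescaling, take $\theta_0=1$. Fix $b>a(G_0)$, and now put

$$\gamma=b-a(G_0),\qquad\delta=n^{-b},\qquad\theta=1+\delta,\qquad L=\log n .$$

In any given neighborhood we shall find models with scales $1$ and $\theta$ whose squared Hellinger distance is $o(1/n)$. Write $x\preceq y$ if $|x|\le n^{o(1)}y$ uniformly. Call a quantity *negligible* if it is $O(n^{-p})$ for every $p$.

*Step 1: smoothing.* Let $q(y)=c\,e^{-R|y|}/(1+y^2)$ be a probability density, with transform $\hat q$. It satisfies $q*q\le Cq$. For $0<v<1$, let $K_v$ be the law with transform

$$\kappa_v(z)=\{1-v+v\hat q(z)\}\,e^{vz^2}. \tag{19}$$

Its density is at least a positive multiple of $q$. As $v\downarrow0$, the law $K_v$ concentrates at $0$ and $\kappa_v(\pm R)\to1$. Fix $v$ so small that $G_*=G_0*K_v$ satisfies (2) strictly and $(1,G_*)$ is interior to the given neighborhood. The density and transform of $G_*$ satisfy $f_*\ge cq$ and $|g_*(\sigma+it)|\le Ce^{-vt^2}$ for $|\sigma|\le R$.

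*Step 2: contours that avoid the zeros.* Fix $0<\eta<\min(\gamma R,\rho)/8$, put $T_0=L^{2/3}$, and let

$$\Omega=\{-\rho_-+\eta/2\le\Re z\le\rho_+-\eta/2,\ |\Im z|\le T_0+2\}.$$

Then $\phi$ has at most $e^{CT_0}=n^{o(1)}$ zeros in $\Omega$, counting multiplicity, and

$$\left|\frac{\phi'(z)}{\phi(z)}\right|\le\frac{e^{CT_0}}{\min\{1,\operatorname{dist}(z,\phi^{-1}(0))\}}\qquad\text{on }\Omega. \tag{20}$$

To see this, map the strip $-\rho_-+\eta/4<\Re z<\rho_+-\eta/4$ conformally onto the unit disc, fixing $0$. Then $\phi$ becomes a bounded function with value $1$ at the origin, so its zeros satisfy $\sum(1-|\zeta_j|)\le C$. Factor it into a Blaschke product and a bounded function without zeros. This bounds its logarithmic derivative by $C(1-|\zeta|)^{-2}+C(1-|\zeta|)^{-1}/\min_j|\zeta-\zeta_j|$. On $\Omega$ the map has bounded derivative, $1-|\zeta|\ge e^{-CT_0}$, and $|\zeta(z)-\zeta(z')|\ge e^{-CT_0}\min(1,|z-z'|)$ by Koebe's theorem. Both assertions follow.

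Put $\lambda=\exp(-L^{3/4})$. Call a set *clear* if it is at distance at least $\lambda$ from every zero in $\Omega$. Since $\lambda e^{CT_0}\to0$, every vertical or horizontal band of fixed width contains a clear line for large $n$. The lines $\Re z=\pm R$ are clear.

Choose $T\in[T_0,T_0+1]$ so that the lines $\Im z=\pm T$ are clear. Choose a bounded number of clear vertical lines, at

$$\rho_+/2<x_0<x_1<\dots<x_J<\rho_+-\eta,$$

so that consecutive numbers in this chain differ by at most $\eta$. Choose negative abscissas $x_0',\dots,x'_{J'}$ in the same way on the left. Let $\mathcal R$ be the rectangle $x'_{J'}\le\Re z\le x_J$, $|\Im z|\le T$.

Let $z_j$ be the distinct zeros of $\phi$ in $\mathcal R$, with orders $m_j$. Define

$$\xi_j(z)=\frac{z_j/\theta-z_j}{z-z_j},\qquad E(z)=\frac{\phi(z)}{\phi(\theta z)}\prod_j(1-\xi_j(z))^{m_j}.$$

At clear points $\xi_j\preceq\delta$. Since $\delta T=o(\lambda)$, the zeros of $\phi(\theta\,\cdot)$ in $\mathcal R$ are exactly the points $z_j/\theta$. As $1-\xi_j=(z-z_j/\theta)/(z-z_j)$, the function $E$ is analytic on $\mathcal R$. By (20), $E-1\preceq\delta$ on the boundary of $\mathcal R$, and hence throughout $\mathcal R$.

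*Step 3: moving the zeros of the mixing transform.* For integers $0\le k\le m$, the diagonal Padé approximant of order $k$ to $(1-x)^m$ has numerator and denominator

$$P(x)=\sum_{i=0}^k\frac{\binom ki\binom{k+m}i}{\binom{2k}i}(-x)^i,\qquad Q(x)=\sum_{i=0}^k\frac{\binom ki\binom{k-m}i}{\binom{2k}i}(-x)^i .$$

That is, $(1-x)^mQ(x)-P(x)=O(x^{2k+1})$; see Baker and Graves-Morris (1996). The difference vanishes identically if $k=m$.

Fix an integer $k_*$ with $(2k_*+1)b\ge\gamma+1/2$. Let $k_j$ be the least of $m_j$, $k_*$ and the order of $g_0$ at $z_j$. Let $P_j,Q_j$ be the polynomials for $(k_j,m_j)$, and define

$$g_1=g_*\prod_jP_j(\xi_j),\qquad h_1=g_*\prod_jQ_j(\xi_j),\qquad S_j=\frac{P_j(\xi_j)}{(1-\xi_j)^{m_j}Q_j(\xi_j)}.$$

The zeros of $g_*$ cancel the poles of the two products. So $g_1$ and $h_1$ are analytic on $|\Re z|<R$ and continuous up to the boundary. By construction,

$$\phi(z)g_1(z)=\phi(\theta z)\,h_1(z)\,E(z)\prod_jS_j(z).$$

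The coefficients of $P_j$ and $Q_j$ are $O(m_j^{k_*})$, and $m_j\le n^{o(1)}$. Thus $S_j$, as a function of $\xi_j$, is analytic and bounded on a disc of radius $n^{-o(1)}$. In particular it has no pole on $|z-z_j|\ge\lambda$. Schwarz's lemma gives $S_j-1\preceq\delta^{2k_j+1}$ at clear points, and $S_j\equiv1$ if $k_j=m_j$. The definition of $a(G_0)$ and the choice of $k_*$ now give

$$S_j-1\preceq\min\{\delta,\ n^{-\gamma-\alpha(z_j)}\}\quad\text{at clear points},\qquad\delta\le n^{-\gamma-\alpha_0}. \tag{21}$$

Call $z_j$ *inner* if $x_0'<\Re z_j<x_0$, and *outer* otherwise. Let $S_{\rm in}$ be the product of the inner $S_j$, and let $S_{\rm out}$ be the product of $E$ and the outer $S_j$. Put

$$W=h_1(S_{\rm out}-1),\qquad W_0=\phi g_1-\phi(\theta\,\cdot)(h_1+W)=\phi(\theta\,\cdot)\,h_1S_{\rm out}(S_{\rm in}-1). \tag{22}$$

Both functions are analytic on the middle rectangle $x_0'\le\Re z\le x_0$, $|\Im z|\le T$.

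*Step 4: inversion.* Let $A=4/\rho$. Take $B>2A$ so large that $\mathbb P\{\theta|X|>(B-A)L\}\le n^{-1-\gamma-RA}$ eventually. Put $\omega(y)=\exp(-\rho_\pm|y|/2)$, with the sign of $y$, and write

$$\check f(y)=\frac1{2\pi}\int_{-T}^Tf(it)e^{-ity}\,dt .$$

The functions $\check g_1,\check h_1,\check W,\check W_0$ are real, since zeros occur in conjugate pairs. By the maximum principle on the middle rectangle, they are $\preceq1$ on the real line.

For $|y|\le BL$ we may shift the path of integration horizontally at negligible cost, because $e^{-vT^2}$ is negligible. Also $\check g_*-f_*$ is negligible. For $g_1-g_*$ and $h_1-g_*$, shift to $\Re z=\pm R$. For $W_0$, shift to $x_0$ or $x_0'$, and note that inner zeros have $\alpha(z_j)\ge1/2-\eta/R$. For large $n$ and $|y|\le BL$, this gives

$$|\check g_1-f_*|(y)+|\check h_1-f_*|(y)\le n^{-\gamma/2}e^{-R|y|},\qquad|\check W_0(y)|\le n^{-1/2-\gamma/2}\omega(y). \tag{23}$$

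To bound $\check W(y)$ for $y\ge0$, let $\Pi_i$ be $S_{\rm out}$ with the factors for $x_0<\Re z_j<x_i$ removed. It is analytic on $0\le\Re z\le x_i$, $|\Im z|\le T$, and

$$W=\sum_{i<J}h_1(\Pi_i-\Pi_{i+1})+h_1(\Pi_J-1).$$

Shift the $i$th term to $\Re z=x_i$ and the last to $\Re z=x_J$. By (21), the terms on these lines are $\preceq n^{-\gamma-\alpha(x_{i+1})}$ and $\preceq n^{-\gamma-\alpha(\rho_+)}$, respectively. Since $\alpha$ has Lipschitz constant at most $1/R$,

$$|\check W(y)|\le n^{-\gamma/2}\max_{\rho_+/2\le s\le R}\exp\left(-\frac{(R-s)L}{2R-\rho_+}-sy\right).$$

The maximum occurs at an endpoint. With the same argument for $y<0$, we obtain

$$|\check W(y)|\le n^{-\gamma/2}\max\{e^{-R|y|},\ n^{-1/2}\omega(y)\},\qquad|y|\le BL. \tag{24}$$

*Step 5: truncation.* Let $I$ be the interval on which $e^{-R|y|}\ge n^{-1/2}\omega(y)$. It lies in $|y|\le L/R$. Define

$$f_1=\check g_1\,1\{|y|\le BL\},\qquad f_2=\check h_1\,1\{|y|\le BL\}+\check W\,1_I .$$

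By (23) and (24), both functions equal $f_*+o(1)q$ uniformly on $|y|\le BL$. They are therefore nonnegative for large $n$, and they converge to $f_*$ in $\mathscr L_1(e^{R|y|}dy)$.

Let $F_\theta$ be the law of $\theta X$, and put $p_1=F*f_1$ and $p_2=F_\theta*f_2$. From (22),

$$F*\check g_1-F_\theta*(\check h_1+\check W)=\check W_0 .$$

For $|x|\le AL$, truncating at $|y|=BL$ changes these convolutions at $x$ by an amount $\preceq n^{-1-\gamma-RA}$. The rest of $\check W$ that was omitted is at most $n^{-1/2-\gamma/2}\omega$, by (24). Moreover $F_\theta*\omega\le C\omega$, because $\omega(x-s)\le\omega(x)/\omega(s)$. Hence

$$|p_1(x)-p_2(x)|\le Cn^{-1/2-\gamma/2}\omega(x),\qquad|x|\le AL.$$

On the same range, $p_1(x)\ge n^{-o(1)}\omega(x)^2$. Consider $x\ge0$. Restricting the convolution to a bounded interval of positive $F$-mass gives $p_1(x)\ge cq(x)$, which suffices if $r_+\ge R$ or if $x$ is bounded. If $r_+<R$, then (A) gives $F[x,(1+\epsilon)x]=e^{-r_+x+o(x)}$ for each $\epsilon\in(0,1)$. Thus $p_1(x)\ge e^{-r_+x-R\epsilon x-o(x)}$, and $\epsilon$ is arbitrary. Negative $x$ are treated in the same way.

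Finally, $\int e^{\rho|x|/2}p_i\le C$, so each $p_i$ has mass $O(n^{-2})$ on $|x|>AL$. It follows that

$$\int(\sqrt{p_1}-\sqrt{p_2})^2\le\int_{|x|\le AL}\frac{(p_1-p_2)^2}{p_1}+O(n^{-2})\le n^{-1-\gamma+o(1)}+O(n^{-2})=o(1/n).$$

The total masses tend to $1$, so normalizing increases the Hellinger distance by at most a bounded factor. Let $Y_1,Y_2$ have the normalized densities $f_1,f_2$. The laws of $Y_1$ and $Y_2/\theta$ eventually satisfy (2), and both converge to $G_*$. The mixtures $X+Y_1$ and $\theta(X+Y_2/\theta)$ are the required models. Hence $\overline e(\mathscr U)\le b$ for every neighborhood $\mathscr U$. □

## 5. Uniform rates and the exponent $d/(2d+1)$

According to (4), an unfavorable mixing law is one whose transform vanishes wherever $\phi$ does. But $g$ is bounded and analytic on $|\Re z|<R$. Its zeros $z_j$ in any closed substrip must therefore satisfy the Blaschke condition

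$$\sum_j\exp\left(-\frac{\pi|\Im z_j|}{2R}\right)<\infty. \tag{25}$$

When $R>r_0$, the function $\phi$ lives on a narrower strip and may have more zeros than (25) allows. We first show that positivity of $G$ creates no further obstacle.

**Lemma 26.** *Let $\{z_j\}$ be a set of nonreal points in $|\Re z|\le s<R$ that is closed under conjugation and satisfies* (25). *There is a law $G$ with $g(\pm R)<\infty$ and $g(z_j)=0$ for all $j$. It can be chosen so that every zero of $g$ in $|\Re z|<R$ has the same real part as some $z_j$.*

**Proof.** Put $\beta=\pi/(4R)$. The Blaschke factor of the strip at $z_j$, and its logarithmic derivative, are

$$b_j(z)=\frac{\sin\beta(z-z_j)}{\cos\beta(z+\bar z_j)},\qquad\frac{b_j'(z)}{b_j(z)}=\frac{\beta\cos(2\beta\Re z_j)}{\sin\beta(z-z_j)\,\cos\beta(z+\bar z_j)}.$$

Let $B_T$ be the product, taken in conjugate pairs, of the factors with $|\Im z_j|>T\ge1$. By (25) it converges. It is bounded by $1$ on the strip and positive on $[-R,R]$, and $B_T(0)\to1$ as $T\to\infty$.

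On a fixed neighborhood of the lines $\Re z=\pm R$ and of the segment $[-R,R]$, we have $|b_j'/b_j|\le Ce^{2\beta|\Im z|}e^{-2\beta|\Im z_j|}$. Sum over $j$, and use integration and Cauchy's estimate. On the two lines, $B_T-1$ and its first two derivatives are then bounded by $\epsilon_Te^{C|\Im z|}$, where $\epsilon_T\to0$.

Let $u$ be the real function with transform $e^{vz^2}(B_T(z)-1)$. Shifting the inversion integral to $\Re z=\pm R$ and integrating by parts twice gives $|u|\le C\epsilon_Tq$. By (19), $\kappa_vB_T$ is the transform of the density of $K_v$ plus $(1-v)u+v\,q*u$. Since $q*q\le Cq$, this sum is positive for large $T$. Here $v$ is fixed, and small enough that $\kappa_v$ has no zeros in the strip. Normalize the sum to a probability density.

Finitely many conjugate pairs remain. For each, convolve with the two point law whose transform is proportional to $1+\exp\{\pi(z-\Re z_j)/\Im z_j\}$. □

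Define

$$a^*=\inf\Big\{b>\alpha_0:\ \sum_{z\in\mathcal S:\ \phi(z)=0,\ \alpha(z)\ge b}e^{-\pi|\Im z|/(2R)}<\infty\Big\}, \tag{27}$$

where the zeros are counted without multiplicity. Let $\overline e_M$ and $\underline e_M$ be the exponents of Definition 6 for the whole space $(0,\infty)\times\mathscr G(R,M)$.

**Theorem 28.** *Assume* (A), *with $r_0<\infty$ and $R=(1+d)r_0$ for some $d>0$.*

(i) *For all but countably many $M$ we have $\overline e_M=\inf\{a(G):G\in\mathscr G(R,M)\}$. As $M\to\infty$, $\overline e_M$ decreases to $a^*$. The same statements hold for $\underline e_M$ if* (B) *holds or if $a^*>d/(2d+1)$.*

(ii) *The limit $a^*$ equals $d/(2d+1)$ if and only if the sum in* (27) *converges for every $b>d/(2d+1)$. This is the case under* (5).

(iii) *Given $r_0$ and $d$, every number in $[d/(2d+1),1/2]$ is the value of $a^*$ for some kernel satisfying* (A) *and* (B).

**Proof.** (i) Write $a_M$ for the infimum. If $a_M=\alpha_0$, Lemmas 8 and 14 give $\overline e_M\ge a_M$, and under (B) they give $\underline e_M\ge a_M$.

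Suppose that $a_M>\alpha_0$, and that there are $n$-pairs with $\delta=n^{-b+o(1)}$ and $b<a_M$. By Lemma 10 their mixing laws have a common limit $G_0$ along a subsequence. Since $a(G_0)\ge a_M$, this contradicts Lemma 13. Hence $\underline e_M\ge a_M$.

In the other direction, Theorem 18 gives $\overline e_M\le a_{M'}$ for all $1<M'<M$. The two bounds agree at each continuity point of the monotone function $a_M$. It remains to show that $a_M\downarrow a^*$.

For $b>\alpha_0$, the set $\{\alpha\ge b\}$ lies in a closed substrip of $\mathcal S$. If $\alpha_0<b<a^*$, the zeros of $\phi$ in this set violate (25). Every admissible $g$ is then nonzero at one of them, so $a(G)\ge b$. Thus $a_M\ge a^*$.

If $b>a^*$, Lemma 26 gives a law whose transform vanishes at all these zeros. Its $k$-fold convolution $G$ satisfies (2) for some $M$, and $a(G)\le\max\{b,1/(4k+2)\}$. Taking $k$ large gives $\lim a_M\le b$.

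(ii) The equivalence is immediate from (27). Fix a closed substrip of $\mathcal S$ containing the imaginary axis. Apply Jensen's inequality in a slightly wider strip, with base point $it$. It shows that the substrip contains at most $C(1+|\log|\phi(it)||)$ zeros with $|\Im z-t|\le1$. Integrating against $e^{-\pi|t|/(2R)}$ shows that (5) implies (25) for these zeros.

(iii) Let $X_0$ be a Laplace variable with rate $r_0$. It has $a^*=\alpha_0$. Given $b\in(\alpha_0,1/2]$, choose $s\in[r_0/2,r_0)$ with $(R-s)/(2R-r_0)=b$. The points

$$s\pm i\,(2R/\pi)\log j,\qquad j\ge2,$$

violate (25), but satisfy it with any $R'\in(r_0,R)$ in place of $R$. Apply Lemma 26 with $R'$ to obtain a variable $X_1$, independent of $X_0$, and put $X=X_0+X_1$. Both tails of $X$ are of exact order $e^{-r_0x}$, and its transform has a pole at $r_0$. Hence (A) and (B) hold. Its zeros in $\mathcal S$ all have real part $s$, and they violate (25). Thus $a^*=b$. □

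**Remark 29.** Under (A) alone, $\underline e_M$ and $\overline e_M$ can differ. Let $x_j=2^{2^j}$ and $X=\sum_jx_jN_j$, where the $N_j$ are independent Poisson variables with means $e^{-x_j}$. Its transform is finite and has no zeros on $\Re z<1$. For $x_{j+1}\le x<x_{j+2}$, the event $N_j=\lfloor x/x_j\rfloor+1$ has probability $e^{-x+o(x)}$. So (A) holds with $r_+=1$ and $r_-=\infty$. With $R=1+d$, the preceding proof gives $\overline e_M=d/(2d+1)$ for every $M$.

Now take $n=\lfloor\exp(x_{j+1}/2)\rfloor$. With probability tending to one, no observation contains a jump larger than $x_j$. We may therefore replace $X$ by its $j$th partial sum, whose log transform $\psi_j$ is entire. For $\theta=1+e^{-(R+3)x_j}$,

$$|\psi_j(z)-\psi_j(\theta z)|\le o(1)|z|\qquad\text{on }|\Re z|\le R+1 .$$

Hence $e^{vz^2}\{e^{\psi_j(z)-\psi_j(\theta z)}-1\}$ is the transform of a function bounded by $o(1)q$. As in Lemma 26, $\kappa_v(z)e^{\psi_j(z)-\psi_j(\theta z)}$ is the transform of a probability law, which satisfies (2) if $v$ is small and $j$ is large. This law and $K_v$ produce identical mixtures of the partial sum, with scales $\theta$ and $1$. Along these sample sizes the minimax error is at least $\exp(-C\sqrt{\log n})$, and so $\underline e_M=0$.
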